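\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\begin{document}

\title{The Exact Sample-Size Exponent of Randomness Testing
against High-Entropy Hidden Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing a fair coin against an unknown binary hidden
Markov source with at most $k$ states, under which the sample carries
at most $h$ bits of information per letter. For $21/23<h<1$ we prove
that the necessary and sufficient sample size is $k^{\gamma(h)+o(1)}$,
where $\gamma(h)=(3+h)/(4-2h)$. Below this exponent every test fails,
even against stationary ergodic sources. Above it the compression test
of Ryabko and Astola succeeds, with one universal code that depends on
neither $k$ nor $h$. The upper bound holds for all $1/2\le h<1$ and
needs no mixing assumption, but the code is not computationally
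efficient. No code attains a compression ratio bounded away from one
on these sources below the larger exponent $1+h$. Thus testing by a
code needs polynomially fewer letters than compression does.
\end{abstract}

\textbf{keywords} universal coding, randomness testing, hidden Markov
source, sample complexity, Shannon entropy, random permutations.

\section{Introduction}

A sequence of fair coin tosses is incompressible, so a data compressor
can serve as a test of randomness. This observation underlies the work
of Ziv (see the survey \cite{Me}), Maurer's test \cite{Ma} and the
tests of Ryabko and Monarev \cite{RM}. Ryabko and Astola \cite{RA}
developed it into a general method. In the simplest case their test
rejects the fair coin if a code shortens the sample by more than
$\log(1/\alpha)$ bits. (Logarithms are to base 2.) Its level is at most
$\alpha$ for any code. If the code is universal, the test eventually
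detects each stationary ergodic alternative, and for a fixed
alternative such tests are asymptotically optimal \cite{Ry}.

These results do not say how long the sample has to be. Someone who
examines a random number generator has a sample of a given length, and
wants to know how complex a faulty device could be and still escape
detection. A device with finite memory and internal randomness is a
hidden Markov source, and its complexity is measured by the number $k$
of states. We determine how the required length grows with $k$ when
the entropy per letter is close to one.

\subsection{The main idea of the approach}

A hidden Markov source may have up to $k^2$ relevant transitions.
Describing all of them and then encoding the sample gives a test that
works at length about $k^2$. We save bits earlier, as follows.

We first show that the source can be treated as choosing, at each
step, one of $k^{e}$ continuations, where the numbers $e\log k$ add up
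to roughly the information in the sample. Let the sample length be a
little larger than $k^{1+\rho}$, and call a step \emph{heavy} if
$e\ge\rho$. The transition table of a heavy step is too expensive to
describe. Consider short windows whose length exceeds their
information by more than $\log k$, which is the cost of naming a
state. They reveal the source in three situations:
\begin{itemize}
\item[(A)] There is no heavy step in the window. Then all its tables
can be described.
\item[(B)] The window carries little information. Then identical
windows occur too often.
\item[(C)] There is one heavy step, and the other tables are small
enough. Then we describe only those, and use them to find pairs of
different windows that pass through the same heavy transition.
\end{itemize}
An inequality about sequences of real numbers shows that one of these
situations must occur when $1+\rho>\gamma(h)$. The case of equality
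suggests a source built from four tables of random permutations, and
we prove that no test detects this source earlier.

\subsection{Description of the problem}

The sample is a binary word $x$ of length $t$. The hypothesis $H_0$ is
that $x$ is uniformly distributed. The alternative is that $x$ comes
from a hidden Markov source $P$ with at most $k$ states and
$-\log P(x)\le ht$. Accordingly, the Type II error of a test $T$ is
\begin{equation}\label{beta}
\beta(T)=\sup_P\,P\{x:\ T\mbox{ accepts }H_0\mbox{ and }
P(x)\ge 2^{-ht}\},
\end{equation}
where the supremum is over all sources with at most $k$ states. For an
ergodic source of entropy rate below $h$, the event $P(x)\ge2^{-ht}$
has probability tending to one, by the Shannon--McMillan--Breiman
theorem. A uniform statement needs some condition of this kind: a
two-state source of small entropy rate can imitate a fair coin for an
arbitrarily long time.

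The closest earlier result that we know is due to Han, Jiang and Wu
\cite{HJW}. Their pointwise redundancy bound $O(k^2\log(t/k^2))$
implies that the test of \cite{RA} works at $t=k^{2+o(1)}$. Their lower
bounds concern redundancy and prediction, and for the binary alphabet
they assume that $t$ exceeds a sufficiently large power of $k$.
Conditional computational lower bounds for prediction are given in
\cite{SKLV,HJW}. The sample complexity of testing has been determined,
exactly or nearly, for independent observations \cite{Pa} and for
Markov chains with visible states \cite{WK}. We know of no earlier
determination of the exponent for hidden states at high entropy.

\subsection{Main results}

Let $t=\lfloor k^c\rfloor$ with $c\ge1$ fixed, let $k\to\infty$, and put
\[
\gamma(h)=\frac{3+h}{4-2h}.
\]
For $1/2\le h<1$ and $c>\gamma(h)$, the test based on one universal
code has $\beta\to0$ (Theorem 1). For $21/23<h<1$ and $c<\gamma(h)$,
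every test of level $\alpha$ has $\beta\ge1-\alpha-o(1)$ (Theorem 2).
So $\gamma(h)$ is the exact exponent for $21/23<h<1$. For example,
$\gamma(0.95)=79/42\approx1.88$. We do not determine the exponent for
smaller $h$.

\subsection{Outline of the paper}

Section 2 gives definitions and auxiliary statements. Sections 3 and 4
treat the upper and the lower bound. The code is described in
Appendix 1, and the proofs are collected in Appendix 2.

\section{Definitions and Auxiliary Results}

\subsection{Hidden Markov sources}

A source with $k$ states consists of an initial distribution and
probabilities $P(a,s'|s)$ of emitting the bit $a$ and moving to the
state $s'$ from the state $s$. The notations $P(w,s'|s)$ and $P(w|s)$
extend to words $w$. Throughout, $L=\log k$, and $k$ is large compared
with all fixed parameters.

Fix a \emph{step length} $\ell\le L$. A \emph{list system} assigns to
each state a sequence of pairs $(w,s')$, where $w\in\{0,1\}^\ell$ and
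$s'$ is a state. At each step a \emph{path} chooses a position in the
list of its current state, spells the word found there, and moves to
the state found there. The first lemma replaces a source by a list
system. It is a version of the rejection sampling argument used in
channel simulation \cite{HJMR}.

\textbf{Lemma 1.} \emph{Fix $n$ and $C$. For large $k$, every source
with $k$ states has a list system with the following property. If $x$
has length $n\ell$ and $P(x|s)\ge k^{-C}$, then $x$ is spelled by a
path from $s$ whose positions satisfy
$J_1\cdots J_n\le L^{3n}/P(x|s)$.}

The next lemma produces the function $\gamma$. For numbers $\lambda>0$
and $e_1,\dots,e_n\ge0$, and an interval $I\subset[n]=\{1,\dots,n\}$,
put
\[
e(I)=\sum_{i\in I}e_i,\qquad g(I)=\lambda|I|-e(I).
\]

\textbf{Lemma 2.} \emph{Let $0<\rho<1$, $\kappa>0$ and
$\Delta=1+\kappa+\lambda-\rho$. Suppose that
\begin{equation}\label{rate}
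(1+4\rho)\,\big(g([n])-1-\kappa\big)>2\Delta\,e([n]).
\end{equation}
Then some interval $I$ with $g(I)\ge1+\kappa$ has one of these
properties:}
\begin{itemize}
\item[(A)] \emph{$e_i<\rho$ for all $i\in I$;}
\item[(B)] \emph{$\rho\le e(I)\le1+2\rho$;}
\item[(C)] \emph{$g(I)\ge1+\kappa+\Delta/2$, and there is $i\in I$ with
$e_i\ge\rho$ and $e_i+e_j<2\rho$ for all $j\in I\setminus\{i\}$.}
\end{itemize}

We also need a birthday bound that does not rely on mixing.

\textbf{Lemma 3.} \emph{Let $\xi_1,\dots,\xi_N$ be an adapted sequence
with values in $[M]\cup\{*\}$. Suppose that the conditional law of
each $\xi_j$ given the past is always one of $k$ fixed laws. Let
$N,M\le k^{O(1)}$ and $N_1^2\ge k^{\epsilon}\max(kN,M)$ for a fixed
$\epsilon>0$. Outside an event of probability $k^{-\omega(1)}$ the
following holds: if at least $N_1$ of the $\xi_j$ differ from $*$, then
there are $k^{-o(1)}\min(N_1,N_1^2/M)$ disjoint pairs of indices with
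equal values other than $*$.}

\subsection{Codes}

For each $t$, a code $\varphi$ assigns uniquely decodable codewords of
lengths $|\varphi(x)|$ to the words $x\in\{0,1\}^t$. Such lengths exist
exactly when the Kraft inequality $\sum_x2^{-|\varphi(x)|}\le1$ holds.
The code is \emph{universal} if $|\varphi(x)|/t$ tends almost surely to
the entropy rate for every stationary ergodic source. We fix a measure
$R$ for which the lengths $\lceil-\log R(x)\rceil$ give a universal
code, for instance the one in \cite[Appendix 1]{RA}.

\subsection{Noise}

Equip $[Q]^N$ with the uniform measure, and take all norms with respect
to it. Every function has an orthogonal decomposition
$F=\sum_{S\subset[N]}F_S$, where $F_S$ depends only on the coordinates
in $S$ and has mean zero in each of them \cite[Chapter 8]{OD}. Put
$T_\theta F=\sum_S\theta^{|S|}F_S$. If $F$ is a density, then
$T_\theta F$ is the density obtained by resampling each coordinate
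uniformly with probability $1-\theta$.

\textbf{Lemma 4.} \emph{For $1<p<2$ and $0<\theta<1$ there is
$\epsilon=\epsilon(p,\theta)>0$ such that, if $F_S=0$ for all
$|S|\le n$, then $\|T_\theta F\|_1\le2^{-\epsilon n}\|F\|_p$.}

Estimates of this kind, and the method of proving them, are due to
Mendel and Naor \cite{MN}. We include the short proof.

\section{The Test}

The test $T_\varphi(\alpha)$ of \cite{RA} rejects $H_0$ if
$t-|\varphi(x)|>\log(1/\alpha)$. Let $\varphi$ be the code of
Appendix 1, and fix $\alpha\in(0,1)$.

\textbf{Theorem 1.} \emph{i) The code $\varphi$ is universal, and the
Type I error of $T_\varphi(\alpha)$ is at most $\alpha$ for every $t$.
ii) If $1/2\le h<1$, $c>\gamma(h)$ and $t=\lfloor k^c\rfloor$, then the
Type II error (\ref{beta}) tends to $0$ as $k\to\infty$.}

We have $\gamma(h)<1+h$ throughout this range. The following statement
shows that the test begins to work polynomially earlier than any code
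can guarantee a saving proportional to $t$.

\textbf{Claim 1.} \emph{Let $0<h<1$, $1\le c<1+h$ and
$t=\lfloor k^c\rfloor$. For every code there is a source with at most
$k$ states under which $-\log P(x)\le ht$ almost surely, while the
average codeword length is at least $(1-o(1))t$.}

\section{Sources That No Test Detects}

\textbf{Theorem 2.} \emph{Let $21/23<h<1$, $1\le c<\gamma(h)$,
$t=\lfloor k^c\rfloor$ and $k\to\infty$. i) There is a family of
stationary ergodic sources with at most $k$ states, of entropy rate at
most $h$ and with $P\{P(x)\ge2^{-ht}\}\to1$ uniformly, such that a
mixture of their laws on $\{0,1\}^t$ is at total variation distance
$o(1)$ from the uniform law. ii) Every test of level $\alpha$ has
$\beta\ge1-\alpha-o(1)$.}

We now describe these sources. Fix a rational $u\in(0,1/5)$, an integer
$J$ and $\eta\in(0,1)$. Let $K$ be a large power of two such that all
the word sizes below are powers of two, and put $Q=K^u$. The
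\emph{size} of a binary word is the number of its possible values. The
source emits independent blocks
\[
r_0\,b_0\,y_0\quad m_1\,r_1\,b_1\,y_1\quad\cdots\quad
m_J\,r_J\,b_J\,y_J .
\]
The words $r_j$ and $m_j$ have size $K^{1-u}$, the words $b_j$ have size
$K^{1/2}$, and the words $y_j$ have size $Q$. All of them except
$y_1,\dots,y_J$ are independent and uniform. Split $r_j=(v_j,a_j,d_j)$
into parts of sizes $Q$, $K^{1/2}$ and $K^{1/2-2u}$, and put
$s_j=(d_j,b_j)$.

A \emph{table} $\Pi$ assigns to every address $A$ a permutation
$\Pi[A]$ of $[Q]$. Four tables define the function
\begin{equation}\label{chain}
Y(v,a,s,y,m,r,b)=
\Pi_4[r,b]\;\Pi_3[m,r]\;\Pi_2[s,y,m]\;\Pi_1[a,s]\;(v).
\end{equation}
Each $j=1,\dots,J$ has its own four tables. With probability $1-\eta$,
\[
y_j=Y(v_{j-1},a_{j-1},s_{j-1},y_{j-1},m_j,r_j,b_j),
\]
and otherwise $y_j$ is uniform.

The source chooses each word in full before it starts to emit it.
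Apart from its position in the block, it needs only $K$ memory values:
\begin{itemize}
\item While emitting $b_{j-1}y_{j-1}$, it stores $s_{j-1}$, $y_{j-1}$
and the output of $\Pi_1$.
\item It then chooses $m_j$, and keeps only $m_j$ and the output of
$\Pi_2$.
\item After emitting $m_j$ it chooses $r_j$, and keeps only $r_j$ and
the output of $\Pi_3$.
\item After emitting $r_j$ it chooses $b_j$, and computes both $y_j$
and the output of the next $\Pi_1$.
\end{itemize}
The number of states is therefore $O(K\log K)$.

In the mixture all permutations are independent and uniform. The two
middle tables have $K^{2-u}$ entries each, and the main step is to show
that nearly this many outputs look random.

\textbf{Lemma 5.} \emph{Fix $u\in(0,1/5)$ and $\delta,\eta\in(0,1)$, and
let $N\le K^{2-u-\delta}$. Evaluate (\ref{chain}), with random tables,
at $N$ independent uniform inputs. Resample each output uniformly with
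probability $\eta$. Then the joint law of the inputs and outputs is at
total variation distance $o(1)$ from uniform as $K\to\infty$.}

The proof has two parts. We show that the density of the outputs has
negligible components of orders $1$ to $K\log K$, and that its
$L^p$-norm is $e^{O(K)}$ for some $p>1$. Lemma 4 then removes the
components of higher order. Combining limited independence with noise
is a familiar idea in pseudorandomness \cite{HLV}.

\section{Conclusion}

For binary hidden Markov sources with $21/23<h<1$, testing by a
universal code loses nothing in the exponent of the sample size. That
exponent is smaller than the number of parameters suggests, and
smaller than the exponent needed for compression.

Two questions remain open. The first is the exponent for smaller $h$.
The restriction $u<1/5$ comes from the counting in the proof of
Lemma 5, and the construction itself needs $u\le1/4$. We do not claim
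that $\gamma(h)$ stays exact outside the stated range. The second is
the sample size needed by tests that run in polynomial time, since our
code searches over list systems.

\section{Appendix 1. The Code}

Fix rational $\rho,\kappa\in(0,1)$ and an integer $n$. Given $k$, put
\[
\ell=\lfloor\kappa L\rfloor,\quad\lambda=\ell/L,\quad
N=\lceil k^{1+\rho+\kappa/4}\rceil,\quad N_1=k^{1+\rho+\kappa/5},
\]
and $q(M)=\lceil k^{2+2\rho+\kappa/8}/M\rceil$. Cut the sample into
\emph{blocks} of $n$ steps of $\ell$ bits, and group consecutive blocks
into \emph{batches} of $N$. Ignore what is left over. For a block $x$
and an interval $I$ of steps, $x_I$ is the corresponding subword.

A \emph{profile} is a sequence $e_1,\dots,e_n$ of nonnegative multiples
of $1/L$ that satisfies (\ref{rate}). There are $L^{O(1)}$ profiles.
For each profile, fix an interval $I$, one of the cases of Lemma 2
that it satisfies, and in case (C) the index $i$.

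In a given list system, call a path over an interval of steps
\emph{admissible} if its position at each step $j$ is at most
$k^{e_j}$. Its starting state is arbitrary. There are $k^{1+e(I)}$
admissible paths over $I$, so they spell a fraction at most
$k^{1-g(I)}\le k^{-\kappa}$ of all words over $I$.

A batch is \emph{suspicious} for a profile according to the following
rules.

\emph{Case (A).} For some list system, at least $N_1$ of its blocks
have $x_I$ spelled by an admissible path.

\emph{Case (B).} With $M=k^{1+e(I)}$, it contains $q(M)$ disjoint pairs
of blocks with equal $x_I$.

\emph{Case (C).} With $M=2k^{1+e_i}$, for some list system it contains
$q(M)$ disjoint pairs of related blocks. To define this relation, let
$I^-$ and $I^+$ be the parts of $I$ before and after $i$. For each state
$\sigma$, take the words spelled by admissible paths over $I^-$ that
end at $\sigma$. Cut this set, in lexicographic order, into
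\emph{pieces} of $k^{e(I^-)}$ words, the last piece possibly smaller.
Each piece is tagged with its $\sigma$, and there are at most $2k$
pieces in all. Two blocks are \emph{related} if their words over $I^-$
lie in a common piece and their words over $I^+$ are spelled by
admissible paths from a common state.

Enumerate the triples $(\rho,\kappa,n)$ by $j=1,2,\dots$. Let
$B_{j,k}\subset\{0,1\}^t$ be the set of samples with a batch that is
suspicious for some profile; it is empty if $\ell=0$. Omitting the
empty sets, define
\[
\mu(x)=\frac{R(x)}2+\frac12\sum_{j,k}
\frac{\mathbf 1\{x\in B_{j,k}\}}{j(j+1)k(k+1)\,|B_{j,k}|},
\qquad|\varphi(x)|=\lceil-\log\mu(x)\rceil .
\]

\textbf{Claim 2.} \emph{For fixed $j$, large $k$ and $t\le k^{O(1)}$,
we have $2^{-t}|B_{j,k}|\le2^{-k^{\kappa/9}}$.}

\section{Appendix 2. Proofs}

\textit{Proof} of Lemma 1. Consider all pairs $(s,x)$ such that $x$
consists of between $1$ and $n$ steps and $P(x|s)\ge k^{-C-1}$. There
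are $k^{O(1)}$ of them. Write $x=wx'$ with $|w|=\ell$. Then
\[
P(x|s)=\sum_{s'}P(w,s'|s)P(x'|s').
\]
The terms with $P(x'|s')<P(x|s)/2$ contribute at most half of the sum.
The other values of $P(x'|s')$ fall into $O(L)$ dyadic ranges. So there
are a number $v$ and a set $B$ of states with $P(x'|s')\ge v$ on $B$
and $qv\ge P(x|s)/O(L)$, where $q=\sum_{s'\in B}P(w,s'|s)$.

Fill the list of each $s$ with independent draws from
$P(\cdot,\cdot|s)$. The first $\lceil L^{3/2}/q\rceil$ entries miss
$\{w\}\times B$ with probability at most $\exp(-L^{3/2})$. Hence some
list system has, for every pair considered, an entry $(w,s')$ at a
position
\[
J\le L^3P(x'|s')/P(x|s).
\]
Since $J\ge1$, we have $P(x'|s')\ge P(x|s)/L^3$. Starting from
$P(x|s)\ge k^{-C}$, we can therefore repeat this choice $n$ times, and
the product of the bounds telescopes. The lemma is proved.

\medskip
\textit{Proof} of Lemma 2. Suppose that no such interval exists. Put
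$D_0=0$, $D_j=g([j])$ and $\Lambda=1+\kappa$. For
$w\in[0,D_n-\Lambda]$, let $b$ be the first index with
$D_b\ge w+\Lambda$, and let $a$ be the last index before $b$ with
$D_a\le w$. Call $I(w)=\{a+1,\dots,b\}$ a \emph{window}. We measure
sets of windows by the Lebesgue measure of $w$.

Call a step $i$ \emph{heavy} if $e_i\ge\rho$. Say that $j\ne i$
\emph{protects} a heavy step $i$ if $e_i+e_j\ge2\rho$. We use three
facts.

(a) Every window has $g\ge\Lambda$. Since (A) and (B) fail, it contains
a heavy step and has $e(I(w))>1+2\rho$.

(b) If $i\in I(w)$, then $D_{i-1}-\Lambda<w<D_i$. So if $i$ lies in any
window, the windows containing it have measure at most
$\Delta+\rho-e_i$. For a heavy step this is at most $\Delta$.

(c) The windows that contain a heavy step $i$ and none of its
protectors have measure at most $\Delta/2$. Indeed, let $I(w)$ and
$I(w')$ be two of them with $w'-w\ge\Delta/2$. The interval from the
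start of $I(w)$ to the end of $I(w')$ contains $i$, lies in their
union, and has $g\ge\Lambda+w'-w$. It would satisfy (C).

\emph{Marking.} First mark all heavy steps. Call a heavy step
\emph{lonely} if it is the only marked step in some window. Repeat the
following while possible: if a lonely step $i$ has an unmarked
protector $j$ that lies in every window in which $i$ is the only marked
step, mark $j$ and pair it with $i$. After this, $i$ is never lonely
again, so the pairs are disjoint. From now on, ``marked'' and
``lonely'' refer to the final marking.

\emph{Budgets.} Give step $i$ the budget $2\Delta e_i$. We distribute
these budgets so that every window receives at least $1+4\rho$ per
unit of measure. This will contradict (\ref{rate}).

An unmarked step $j$ assigns half of its budget to the nearest heavy
step on each side, if there is one. If that heavy step is lonely, it
takes this half. Otherwise the half pays $e_j$ to every window
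containing that heavy step, which is affordable by (b).

A marked step $i$ that is not lonely pays $e_i+\rho$ to every window
containing it. If it is unpaired, it is heavy, and the cost is at most
$(e_i+\rho)\Delta\le2\Delta e_i$. A pair $i,j$ pools its budgets. We
have
\[
2\Delta e-(e+\rho)(\Delta+\rho-e)=\Delta(e-\rho)+e^2-\rho^2 .
\]
The values of this expression at $e_i$ and $e_j$ have a nonnegative
sum, because $e_i+e_j\ge2\rho$. By (b), the pair can pay.

Consider a window with no lonely step. It has at least two marked
steps. Each of its unmarked steps has one of its nearest heavy steps
inside the window. So it receives at least $e(I(w))+2\rho\ge1+4\rho$.

It remains to pay for the windows containing a lonely step $i$. Take a
window in which $i$ is the only marked step. All its other steps have
given half of their budgets to $i$. By (a), $i$ holds at least
\[
2\Delta e_i+\Delta(1+2\rho-e_i)=\Delta(1+2\rho+e_i).
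\]

Suppose first that $i$ has an unmarked protector $j$ with no heavy step
between $i$ and $j$. Since the marking has stopped, the window just
used can be chosen to miss $j$. Then $i$ holds at least
$\Delta(1+2\rho+e_i+e_j)\ge\Delta(1+4\rho)$, and it pays $1+4\rho$ to
all windows containing it.

Otherwise $i$ pays $1+\rho+e_i$ to all windows containing it, and a
further $2\rho$ to those with no protector of $i$. By (b) and (c) this
costs at most $\Delta(1+2\rho+e_i)$. The windows with no protector
receive at least $1+4\rho$. A window with a protector contains a marked
protector $j$: an unmarked protector is separated from $i$ by a heavy
step, which is itself a protector. The step $j$ pays this window either
$1+4\rho$ or at least $e_j+\rho$. In the second case the total is at
least $1+2\rho+e_i+e_j\ge1+4\rho$. The lemma is proved.

\medskip
\textit{Proof} of Lemma 3. Let $X_j\in[0,1]$ be adapted, with
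conditional means $\mu_j$. Apply Ville's inequality to the
supermartingales $\exp\sum(\mu_j/2-X_j)$ and $\exp\sum(X_j/2-\mu_j)$.
With probability at least $1-2\exp(-L^2)$, all partial sums satisfy
\begin{equation}\label{mart}
\sum X_j\ge\tfrac12\sum\mu_j-L^2,\qquad
\sum\mu_j\ge\tfrac12\sum X_j-L^2 .
\end{equation}
We use this for polynomially many sequences.

Except with probability $NM2^{-L^2}$, no value in $[M]$ of conditional
probability below $2^{-L^2}$ occurs. Divide the other outcomes into
classes according to the dyadic range $(\pi/2,\pi]$ of their
conditional probability. Treat each class separately, replacing all
outcomes outside it by $*$. For some class, $N_2\ge N_1/(2L^2)$ values
remain. Let $p_1,\dots,p_k$ be the resulting laws restricted to $[M]$,
and let $p_{s_j}$ be the one used at time $j$. Each has at most $2/\pi$
atoms, of mass at most $\pi$.

Let $U_j\subset[M]$ be the set of values seen before time $j$, and let
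$Z$ be the number of $j$ with $\xi_j\in U_j$. There are at least $Z/2$
disjoint equal pairs, so we may assume $Z<N_2/2$. Let $q_j$ be the
restriction of $p_{s_j}$ to $[M]\setminus U_j$, and let $V=\sum_jq_j$.
By (\ref{mart}), the total mass of $V$ is at least $N_2/5$.

For each fixed $s$, the increments of $p_s(U_j)$ lie in $[0,\pi]$. So
(\ref{mart}) gives, for all $s$ and $j$,
\[
p_s(U_j)\ge\tfrac12\sum_{i<j}\langle q_i,p_s\rangle-\pi L^2 ,
\]
with the ordinary scalar product on $\mathbb R^M$. One more use of
(\ref{mart}) yields
\[
Z\ge\tfrac12\sum_jp_{s_j}(U_j)-L^2
\ge\tfrac18\langle V,V\rangle-2N\pi L^2-L^2 .
\]
Here we used $p_{s_j}\ge q_j$ and $\langle q_j,q_j\rangle\le\pi$. The
support of $V$ has at most $\min(M,2k/\pi)$ points, so
\[
\langle V,V\rangle\ge(N_2/5)^2\max\big(1/M,\ \pi/(2k)\big).
\]
By the assumption on $N_1$, this dominates both error terms. The lemma
is proved.

\medskip
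\textit{Proof} of Lemma 4. The operators $T_{\exp(-\tau)}$, $\tau\ge0$,
form a symmetric Markov semigroup. By Stein's theorem
\cite[Chapter III]{St}, such a semigroup consists of contractions of
$L^p$ for complex $\tau$ with $|\arg\tau|<\pi(1-1/p)$. Let $\Omega$ be
the image of this sector under $\tau\mapsto\exp(-\tau)$, together with
$0$. It is a connected open set that depends only on $p$. It contains
$(0,1)$ and a disc $|z|<r_0$.

Let $\|F\|_p=1$ and $|\psi|\le1$. The polynomial
$G(z)=\E[\psi\,T_zF]$ is bounded by $1$ on $\Omega$ and has a zero of
order at least $n$ at $0$. By the Schwarz lemma, $|G|\le2^{-n}$ on the
disc $|z|\le r_0/2$. By the two-constants theorem,
$|G(\theta)|\le2^{-\epsilon n}$, where $\epsilon>0$ is the harmonic
measure of that disc in $\Omega$ seen from $\theta$. Take the supremum
over $\psi$. The lemma is proved.

\medskip
\textit{Proof} of Claim 2. Fix a profile and a batch of uniform bits.
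A list entry is described by $O(L)$ bits.

In case (A), only the first $k^\rho$ entries of each list matter, so
there are $2^{O(L)k^{1+\rho}}\le2^{N_1}$ systems to consider. For each
of them, the probability of the event is at most
$(3Nk^{-\kappa}/N_1)^{N_1}\le4^{-N_1}$.

In cases (B) and (C) we have
\begin{equation}\label{M}
k^{1+\rho}\le M\le k^{2+2\rho}.
\end{equation}
(In case (C), $I$ has at least two steps, so $e_i<2\rho$.) In case (B),
two blocks have equal $x_I$ with probability
$k^{-e(I)-g(I)}\le k^{-\kappa}/M$.

In case (C), fix the list system. A piece contains a fraction at most
$k^{-g(I^-)}$ of the words over $I^-$. The admissible paths from one
state spell a fraction at most $k^{-g(I^+)}$ of the words over $I^+$.
So two blocks are related with probability at most
$2k^{2-2g(I^-)-2g(I^+)}$. Also
\[
g(I^-)+g(I^+)\ge1+\kappa+\Delta/2-\lambda+e_i .
\]
Thus $M$ times this probability is at most
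$4k^{\rho-e_i-3\kappa+\lambda}\le k^{-\kappa}$.

In both cases, $q=q(M)$ disjoint pairs exist with probability at most
$(N^2k^{-\kappa}/M)^q/q!\le4^{-q}$. The relation in case (C) depends
only on the first $k^{2\rho-e_i}$ entries of each list. So there are at
most $2^{O(L)k^{1+2\rho-e_i}}\le2^q$ relations.

By (\ref{M}), $q\ge k^{\kappa/8}$. In every case the batch is therefore
suspicious with probability at most $2^{-k^{\kappa/8}}$. Sum over the
batches and profiles. The claim is proved.

\medskip
\textit{Proof} of Theorem 1. The total mass of $\mu$ is at most one,
and $\mu\ge R/2$. So $\varphi$ is a universal code. A rejected $x$ has
$2^{-t}<\alpha\mu(x)$, which gives the bound on the Type I error.

For ii), choose a rational $\rho\in(0,1)$ with $\gamma(h)<1+\rho<c$.
The first inequality is equivalent to $(1+4\rho)(1-h)>2(1-\rho)h$.
Choose $\kappa$ small, and then $n$ large, so that
$1+\rho+\kappa/4<c$ and, for large $k$,
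\begin{equation}\label{prof}
e([n])\le hn\lambda+4\quad\mbox{implies (\ref{rate}).}
\end{equation}
By Claim 2, a sample with a suspicious batch has
$t-|\varphi(x)|\ge k^{\kappa/9}-O(L)$ and is rejected. We show that,
outside an event of probability $o(1)$ uniformly in $P$, every $x$ with
$P(x)\ge2^{-ht}$ has such a batch.

Let the complete blocks be $x^1,\dots,x^{N_0}$, and let
$s_0,\dots,s_{N_0}$ be the true states at their boundaries. There are
at most $k^{N_0+1}$ such state sequences. So, except with probability
$1/k$, the true one has conditional probability at least $k^{-N_0-2}$
given $x$. If moreover $P(x)\ge2^{-ht}$, then
\[
\sum_j-\log P(x^j|s_{j-1})\le ht+(N_0+2)L\le N_0(hn\ell+2L).
\]
Call a pair $(s,x')$ \emph{likely} if $-\log P(x'|s)\le hn\ell+3L$. By
Markov's inequality, a fixed positive fraction of the pairs
$(s_{j-1},x^j)$ are likely.

Take a list system from Lemma 1, and fix a path as in that lemma for
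each likely pair. The numbers $e_i=\lceil\log J_i\rceil/L$ have sum at
most $hn\lambda+4$, so they form a profile by (\ref{prof}). There are
$L^{O(1)}$ profiles and $N=o(N_0)$. Hence some batch contains at least
$N_1$ likely pairs with the same profile.

If this profile is in case (A), the batch is suspicious. Otherwise give
a label to each likely pair with this profile, and the label $*$ to all
other pairs. In case (B), the label is the word over $I$. In case (C),
let $\sigma$ be the state of the path just before step $i$. The label
then consists of $J_i$ and of the piece tagged $\sigma$ that contains
the word over $I^-$. Equal labels give the same state after step $i$,
and hence related blocks.

There are at most $M$ labels, and the law of a label given the past
depends only on $s_{j-1}$. By (\ref{M}), Lemma 3 applies to all batches
and profiles simultaneously. It gives
$k^{-o(1)}\min(N_1,N_1^2/M)\ge q(M)$ disjoint pairs. The theorem is
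proved.

\medskip
\textit{Proof} of Claim 1. Choose a rational $\rho$ with $c-1<\rho<h$
and an integer $J$ with $\rho+1/J<h$. The source emits
$r_0z_0r_1z_1\dots$, where the $r_i$ are uniform words of size $K^\rho$
and the $z_i$ have size $K^{1-\rho}$. The word $z_i$ is uniform if $J$
divides $i$. Otherwise $z_i=f(r_{i-1},z_{i-1},r_i)$ for a fixed function
$f$. This needs $O(K\log K)$ states, so we can take $K=k^{1-o(1)}$.
Every output satisfies $-\log P(x)\le ht$.

Choose $f$ uniformly at random. Call $i$ \emph{stale} if it evaluates
$f$ at a point used before. If $i-1$ is not stale, then $z_{i-1}$ is a
fresh uniform word. So the probability that $i$ is stale and $i-1$ is
not is at most $tK^{-1-\rho}+K^{-\rho}=o(1)$. The last term accounts for
the point used at $i-1$. Multiples of $J$ are never stale, so every $i$
is stale with probability $o(1)$.

By the chain rule, the mixture over $f$ has entropy $(1-o(1))t$. This
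is a lower bound on the codeword length averaged over $x$ and $f$. The
claim is proved.

\medskip
\textit{Proof} of Lemma 5. Denote the four addresses in (\ref{chain})
by
\[
A_1=(a,s),\quad A_2=(s,y,m),\quad A_3=(m,r),\quad A_4=(r,b).
\]
The tuple $(a,s,y,m,r,b)$ has $K^{4-3u}$ values. Given the inputs, let
$F$ be the density on $[Q]^N$ of the outputs before resampling, and put
$W(S)=\|F_S\|_2^2$. We show that, with probability $1-o(1)$ over the
inputs,
\begin{equation}\label{two}
\sum_{1\le|S|\le K\log K}W(S)=o(1),\qquad
\|F\|_p\le e^{2K}\quad\mbox{for }p=1+\delta/8 .
\end{equation}
These bounds suffice. Write $F=1+F'+F''$, where $F'$ collects the
components in the sum. Then $\|F'\|_2=o(1)$, and Lemma 4 gives
\[
\|T_{1-\eta}F-1\|_1\le o(1)+2^{-\epsilon K\log K}(e^{2K}+2)=o(1).
\]

\emph{Step 1: components of low order.} Call $S$ \emph{closed} if, for
every $j$, each index in $S$ shares its address $A_j$ with another index
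in $S$. If $S$ is not closed, one of its outputs passes through a
permutation that no other index in $S$ uses. That output is uniform and
independent of the others in $S$, so $W(S)=0$.

Join two indices if they share one of the four addresses. Different
connected components of $S$ use independent permutations, so $W$ is
multiplicative over components. It is therefore enough to show that the
sum over connected closed sets of size at most $K\log K$ is $o(1)$.

A closed set of size two is a pair with all four addresses equal. The
expected number of such pairs is at most
$N^2K^{3u-4}\le QK^{-2\delta}$. With probability $1-o(1)$ there are at
most $QK^{-\delta}$ of them, and none has equal $v$'s. The outputs of
such a pair are then uniform over pairs of distinct values, so
$W(S)=1/(Q-1)$. These sets contribute $o(1)$.

Now let $|S|=n\ge3$, and fix the addresses. The table $\Pi_j$ permutes
$[Q]^S$. Let $M_j$ be the average of the corresponding permutation
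matrices. This is an average over a group, so $M_j$ is an orthogonal
projection whose rank is the number of orbits. An orbit is determined
by the pattern of equalities within each class of indices with the same
$A_j$. So the rank is at most $\prod_{i\in S}z_{j,i}$, where $z_{j,i}$
is the size of the $A_j$-class of $i$ in $S$.

The quantity $W(S)$ is at most the squared $L^2$-norm of the density of
the outputs in $S$. Averaged over the $v$'s, that squared norm is the
squared Hilbert--Schmidt norm of $M_4M_3M_2M_1$, which is at most the
rank of each factor. Hence
\begin{equation}\label{rank}
\E_vW(S)\le\prod_{i\in S}(z_{2,i}z_{3,i})^{1/2}.
\end{equation}

We sum (\ref{rank}) over closed assignments of addresses to
$S=[n]$. Below, $C$ denotes absolute constants. First fix the
histograms $H_s,H_m,H_r$, which count the occurrences of each value of
$s$, $m$ and $r$. Consider the following random way to generate an
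assignment. Draw the $m_i$ independently from $H_m/n$. Then generate
the other words row by row:
\begin{center}
\begin{tabular}{c|c|c}
word & key & base probability\\ \hline
$(s_i,y_i)$ & $m_i$ & $H_s(s_i)/(nQ)$\\
$r_i$ & $m_i$ & $H_r(r_i)/n$\\
$a_i$ & $s_i$ & $K^{-1/2}$\\
$b_i$ & $r_i$ & $K^{-1/2}$
\end{tabular}
\end{center}
Within a row, go through $i=1,\dots,n$. With probability $1/2$, draw the
word from the base law. Otherwise choose $i'$ uniformly among all
indices with the same key as $i$; copy its word if $i'<i$, and abort if
not.

In each row, the word and the key together form one of the four
addresses. Take a closed assignment with the given histograms, and a
class of $z\ge2$ indices with a common address. Let $\phi$ be its base
probability and $H$ the number of occurrences of its key. This class
contributes to the probability of the assignment a factor at least
\[
2^{-z}\phi\prod_{l=1}^{z-1}\max(\phi,l/H)\ \ge\ C^{-z}(\phi z/H)^{z/2}.
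\]
For the inequality, bound each maximum below by
$\phi^{1-\tau}(l/H)^\tau$, where $\tau=z/(2z-2)\le1$.

Multiply these factors over all classes and rows, and include the
factors $H_m(m_i)/n$. All histogram values cancel. The assignment is
generated with probability at least
\[
\big(Cn^2K^{(1+u)/2}\big)^{-n}\prod_i(z_{2,i}z_{3,i})^{1/2}.
\]
These probabilities add up to at most one. So, for fixed histograms,
the sum of (\ref{rank}) is at most $(Cn^2K^{(1+u)/2})^n$.

Next we count histograms. A word with $V$ possible values has at most
$\binom Vl2^n\le C^n(V/n)^l$ histograms with $l$ occupied values. Here
$l=\sum_i1/H(i)$, where $H(i)$ is the number of indices that have the
same value as $i$.

In a closed set, each of $H_s(s_i)$, $H_m(m_i)$, $H_r(r_i)$ is at least
$2$. Suppose that all three equal $2$ for some $i$. The $A_2$-partner
and the $A_3$-partner of $i$ share $m_i$, so they are the same index
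$i'$. Then $i'$ shares $s_i$, $m_i$ and $r_i$, and no other index shares
any of them. So $\{i,i'\}$ is a component, which is impossible when $S$
is connected and $n\ge3$.

Thus for every $i$ one of the three counts is at least $3$. Since $s$
has the fewest possible values, the number of possible triples of
histograms is at most $(CE_n)^n$, where
\[
E_n=\max(1,K^{1-2u}/n)^{1/3}\,\max(1,K^{1-u}/n).
\]
Because $u<1/5$, we have $nE_n\le K^{(4-5u)/3}$ for all $n\le K\log K$.

The expected contribution of connected closed sets of size $n$ is
therefore at most
\[
\frac{N^n}{n!}\,K^{-(4-3u)n}\big(Cn^2K^{(1+u)/2}E_n\big)^n
\le\big(CK^{-\delta-(1-5u)/6}\big)^n .
\]
The sum over $n\ge3$ is $o(1)$. Markov's inequality gives the first
bound in (\ref{two}).

\emph{Step 2: the $L^p$-norm.} We compare (\ref{chain}) with a function
built from Feistel rounds. For that function we can use the standard
relation between sums of two random tables and cycles in a bipartite
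graph; see, for example, \cite{DW}.

Fix an integer $D\ge2/\delta$, and cut a word $v$ of size $Q$ into $D$
parts $v^1,\dots,v^D$ whose lengths differ by at most one. Their sizes
$g_1,\dots,g_D$ are within a factor two of $K^{u/D}$. Let $f_j$ and
$f'_j$ be independent uniformly random functions with values of size
$g_j$. Define permutations $\Phi[A_2]:v\mapsto w$ and
$\Psi[A_3]:z\mapsto w$ by
\[
w^j=v^j\oplus f_j(A_2,v^{<j},w^{>j}),\qquad
w^j=z^j\oplus f'_j(A_3,z^{<j},w^{>j}),
\]
respectively, for $j=D,\dots,1$. Let $F^\circ$ be the density, given the
inputs, of the $N$ outputs $Z=\Psi^{-1}\Phi(v)$.

Inserting $\Psi^{-1}\Phi$ between $\Pi_3$ and $\Pi_2$ does not change the
law of (\ref{chain}). For fixed tables $\Pi_j$ and fixed addresses, the
outer permutations only relabel the uniform $v$'s and the outputs. By
convexity, $\E\|F\|_p^p\le\E\|F^\circ\|_p^p$.

For each $j$, form a bipartite multigraph with one edge for each input.
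The edge joins $(A_2,v^{<j},w^{>j})$ to $(A_3,Z^{<j},w^{>j})$, where
$w=\Phi(v)$. Let $\nu_j$ be the cycle rank of this graph, and let
$\nu=\sum_j\nu_j$.

Fix the inputs and a candidate value $z$ of the output vector. The
event $Z=z$ means that, for $j=D,\dots,1$, the values of $f_j$ and
$f'_j$ at the two ends of each edge add up to $v^j\oplus z^j$. With $z$
fixed, the $j$th graph is determined by the functions with larger
index. Its incidence matrix has rank $N-\nu_j$ over $\mathbb F_2$. So,
given those functions, the $j$th system holds with probability at most
$g_j^{\nu_j-N}$. It follows that
\[
\E\Big[\mathbf 1\{Z=z\}\prod_jg_j^{-\nu_j}\,\Big|\,\mbox{inputs}\Big]
\le Q^{-N}.
\]
Thus $F^\circ=\sum_{n\ge0}F^{(n)}$, where
\begin{equation}\label{Fn}
F^{(n)}(z)=Q^N\Pr(Z=z,\ \nu=n\,|\,\mbox{inputs})\le(2K^{u/D})^n .
\end{equation}

To bound the tail of $\nu$, fix all the functions and let the inputs be
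random. The edges of the $j$th graph are then independent. Each side
has $V=K^{2-u}/g_j$ vertices, and $N/V\le K^{-\delta/2}$. Each endpoint
of an edge is uniform, because every Feistel round is a bijection. A
prescribed pair of endpoints has probability at most $V^{-1}K^{u-1}$,
because $r$ is independent of the left endpoint.

Call a set of edges \emph{cyclic} if it is connected and contains a
cycle. In a cyclic set of $l$ edges, orient one cycle. Let each edge of
the cycle point to the next one, and let every other edge point to an
adjacent edge closer to the cycle. Record also the side on which the
two edges meet. There are at most $(2l)^l$ such descriptions. Exposing
the cycle first, we see that each is realized with probability at most
$V^{1-l}K^{u-1}$. With $\zeta=K^{\delta/4}$ this gives
\[
\sum_S\zeta^{|S|}\Pr(S\mbox{ is cyclic})
\le VK^{u-1}\sum_{l\ge2}(2e\zeta N/V)^l\le K .
\]

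The components that contain cycles are disjoint cyclic sets with at
least $\nu_j$ edges in total. So $\zeta^{\nu_j}$ is at most the sum of
$\prod\zeta^{|S|}$ over all families of disjoint cyclic sets. Disjoint
sets of edges are independent, and hence $\E\zeta^{\nu_j}\le e^K$. By
H\"older's inequality $\E\zeta^{\nu/D}\le e^K$, so
$\Pr(\nu=n)\le e^KK^{-\delta n/(4D)}$.

Combining this with (\ref{Fn}) and $p-1=\delta/8$, we get
\[
\big(\E\|F^\circ\|_p^p\big)^{1/p}
\le\sum_{n\ge0}\Big((2K^{u/D})^{(p-1)n}\Pr(\nu=n)\Big)^{1/p}\le2e^K .
\]
Markov's inequality gives the second bound in (\ref{two}). The lemma is
proved.

\medskip
\textit{Proof} of Theorem 2. The number $u_0=2-\gamma(h)$ satisfies
$u_0/(5/2-u_0)=1-h$, and $h>21/23$ means that $u_0<1/5$. Choose a
rational $u\in(u_0,1/5)$ and $\delta>0$ with $c<2-u-\delta$. Then choose
$\eta$ small and $J$ large, so that
\begin{equation}\label{def}
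\frac{J(1-\eta)u}{J(5/2-u)+3/2}>1-h .
\end{equation}
Take the largest $K$ for which the source of Section 4 has at most $k$
states. Then $K=k^{1-o(1)}$, and $t+1\le K^{2-u-\delta}$ for large $k$.

Consider $t+1$ blocks, with random tables. Suppose that their words
$y_0,\dots,y_{j-1}$ are replaced by independent uniform words. The
inputs of the $j$th function (\ref{chain}) are then independent and
uniform, and its tables are independent of everything else. By Lemma 5,
replacing the words $y_j$ by uniform words as well changes the law by
$o(1)$. After $J$ such replacements we find that the joint law of the
blocks is within $o(1)$ of uniform.

Start the source at a uniformly chosen position of the first block. The
first $t$ bits of the mixture are still within $o(1)$ of uniform. For
fixed tables the process is now stationary. It is ergodic, because its
blocks are independent and identically distributed.

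A block has length $B=(J(5/2-u)+3/2)\log K$. Suppose that $l$ of its
words $y_1,\dots,y_J$ were not resampled. For fixed tables its
probability is then at least $2^{-B}Q^l\min(\eta,1-\eta)^J$. The
numbers $l$ are independent over the blocks, have mean $J(1-\eta)$, and
do not depend on the tables. Moreover, $P(x)$ is at least $1/B$ times
the product of the probabilities of the blocks that meet the sample.

By (\ref{def}) and the law of large numbers, the entropy rate is below
$h$, and $P\{P(x)\ge2^{-ht}\}\to1$ uniformly in the tables. This proves
i).

A test of level $\alpha$ accepts with probability at least
$1-\alpha-o(1)$ under the mixture, and hence under some source of the
family. Together with i), this gives ii). The theorem is proved.

\end{document}
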